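# The limits of packing: $g$ neurons are worth $O(g)$ samples and a mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Packing fights mode collapse in generative adversarial networks by showing the discriminator $m$ samples at once. Its theory, due to Lin, Khetan, Fanti and Oh, allows the discriminator to be any function of the pack. Its implementation concatenates the samples and keeps the hidden layers fixed. We determine how much of the theoretical gain this implementation can realize.

Suppose the first layer has $g$ units and everything after it is unrestricted. For bounded target and generator distributions that share a patch of density, the best achievable Bhattacharyya distance is, up to constants, that of the sample mean plus that of $\min\{m,g\}$ raw samples. In particular, once the generator has the correct mean, no packing degree gives a larger total variation or Jensen–Shannon loss than $O(g)$ raw samples. For a grid of Gaussian modes with standard deviation $\sigma$, the corresponding number of samples is $\Theta(g\log(1/\sigma))$. As consequences, concatenation can reverse the preference against mode collapse that packing is meant to create, and it needs unboundedly more features than a permutation-invariant discriminator. The main tool is a stationary coupling of linear images of product distributions.

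## 1 Introduction

A generative adversarial network (GAN) fits a generator distribution $Q$ to a target $P$ by minimizing a loss supplied by a discriminator [10]. A common failure is mode collapse, in which $Q$ omits part of $P$.

**Primer on packing.** In the PacGAN framework of Lin et al. [17], the discriminator labels $m$ independent samples jointly. With the 0-1 loss, an unrestricted discriminator then supplies the loss $d_{\rm TV}(P^m,Q^m)$. Lin et al. find its range given $d_{\rm TV}(P,Q)=\tau$. The largest value is $1-(1-\tau)^m$, and a generator that drops a set of mass $\tau$ attains it. Thus a rare missing mode becomes visible when $m\approx1/\tau$.

**Packing in a network.** The architecture in [17] enlarges only the input layer. The whole pack therefore passes through $g$ linear measurements, where $g$ does not grow with $m$. These measurements can still carry a great deal. A single one can average all the samples, and for discrete data a single one can encode the pack without loss. It is therefore unclear whether increasing $m$ keeps helping. Lin et al. leave the choice of architecture open, and suggest that permutation-invariant networks may do better.

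**Contributions.**

1. We characterize the power of a width-$g$ packed discriminator up to constants, for all $m$, all $g$ at least the data dimension, and every pair of bounded distributions sharing a patch of density (Theorem 3). When the means agree, its loss is at most the ideal loss at degree $O(g)$ (Theorem 4). The bound $1-(1-\tau)^m$ then becomes $1-(1-\tau)^{\min\{m,O(g)\}}$.
2. We treat nearly discrete targets, such as the 2D-grid benchmark of [17]. Here each unit is worth $\Theta(\log(1/\sigma))$ samples (Theorem 5).
3. We give examples in which the concatenated discriminator favors a collapsed generator that the ideal one disfavors, and we separate concatenation from permutation-invariant pooling (Corollary 6).

The earlier bounds of this kind that we know of concern Gaussian or specially constructed distributions, or measurements over $\mathbb F_2$. Ours hold pair by pair over a nonparametric class.

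**Outline.** Section 2 defines the model. Section 3 states the results and develops the coupling, and Section 4 contains the proofs. Section 5 describes earlier work and the ideas borrowed from it.

## 2 Packed discriminators of fixed width

Samples lie in $\mathbb R^p$. A packed discriminator of degree $m$ and width $g$ has the form
$$D(x_1,\dots,x_m)=F(W_1x_1+\dots+W_mx_m),\qquad W_i\in\mathbb R^{g\times p},$$
where $F$ is any measurable function. This covers fully connected, maxout and convolutional first layers, with $g$ the number of scalar pre-activations. There is no restriction on the weights, their precision, or the later layers.

Write $W=[W_1\cdots W_m]$. For $J\subseteq[m]$, let $W_JP$ be the law of $\sum_{i\in J}W_iX_i$ with $X_i$ i.i.d. from $P$, and put $WP^m=W_{[m]}P$.

**Definition 1.** For a divergence $d$, the *width-$g$ packed loss* is
$$d^{m,g}(P,Q)=\sup_W d(WP^m,WQ^m).$$

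As in [17], we work with population losses. Optimizing over $F$ and $W$ gives $d_{\rm TV}^{m,g}$ for the 0-1 loss and $d_{\rm JS}^{m,g}$ for the cross-entropy loss, up to an affine normalization. We call $d(P^m,Q^m)$ the *ideal* loss.

## 3 Theoretical analyses of fixed-width packing

### 3.1 Overlap and the Bhattacharyya distance

Some condition on the pair is necessary. If $P$ and $Q$ have finite support, a generic linear form is injective on packs, so width one attains the ideal loss. We ask only that the generator cover one small patch of the target. Let $U(I)$ denote the uniform distribution on $I$.

**Definition 2.** Distributions $P,Q$ on $[0,1]^p$ have *$(\kappa,r)$-overlap* if $P\ge\kappa\,U(I)$ and $Q\ge\kappa\,U(I)$ for some axis-parallel cube $I$ of side $r$.

The remaining mass is arbitrary and may be singular. Any two continuous densities that are both positive at some point satisfy the definition for some $\kappa,r>0$.

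We use the same letter for a measure and its density, and all logarithms are natural. Put
$${\rm BC}(P,Q)=\int\sqrt{PQ},\qquad d_{\rm B}=-\log{\rm BC},\qquad \Delta=\|\mathbb E_PX-\mathbb E_QX\|_2 .$$
The Bhattacharyya distance $d_{\rm B}$ counts samples, since $d_{\rm B}(P^n,Q^n)=n\,d_{\rm B}(P,Q)$. It is jointly convex and satisfies the data processing inequality. It controls both GAN losses through the standard bounds
$$1-{\rm BC}\le d_{\rm TV}\le\sqrt{1-{\rm BC}^2},\qquad {\rm BC}^2\le1-\frac{d_{\rm JS}}{\log2}\le{\rm BC}.\tag{1}$$
The second pair follows from $4x(1-x)\le h_2(x)\le2\sqrt{x(1-x)}$, where $h_2$ is the binary entropy in bits.

For any distribution $M$ we also have
$$2d_{\rm B}(P,Q)\le d_{\rm KL}(M\|P)+d_{\rm KL}(M\|Q),\tag{2}$$
$$d_{\rm B}(P,Q)\le2d_{\rm B}(P,M)+\tfrac12\log\big(1+\chi^2(M\|Q)\big).\tag{3}$$
Inequality (2) is Jensen's inequality. Inequality (3) is Hölder's inequality applied to $\sqrt{PM}=(\sqrt{PQ})^{1/2}P^{1/4}(M^2/Q)^{1/4}$. Taking $M=P$ in (3) gives $d_{\rm B}\le\chi^2/2$.

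### 3.2 Evolution of the loss with the packing degree

**Intuition from Gaussian noise.** Let $P=\mu*N(0,\sigma^2I)$ and $Q=\nu*N(0,\sigma^2I)$, where $\mu$ and $\nu$ have the same mean. We may assume $WW^\top=I_g$. Take i.i.d. copies $(X_i,Y_i)$ of a coupling of $\mu$ and $\nu$. Joint convexity gives
$$d_{\rm B}(WP^m,WQ^m)\le\frac{\mathbb E\|\sum_iW_i(X_i-Y_i)\|^2}{8\sigma^2}\le\frac{g\,\mathbb E\|X_1-Y_1\|^2}{8\sigma^2},\tag{4}$$
because the cross terms vanish and $\sum_i\|W_i\|_F^2=g$. So the loss saturates in $m$.

This calculation has three weaknesses. It needs Gaussian noise in every sample. Its transport cost can exceed $d_{\rm B}(P,Q)$ by an unbounded factor. And on a grid it gives $\sigma^{-2}$ where the truth is $\log(1/\sigma)$. The following theorems remove all three.

**Theorem 3.** *There is a constant $C=C(p,\kappa,r)$ such that, for every pair with $(\kappa,r)$-overlap and all $m,g\ge1$,*
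$$d_{\rm B}^{m,g}(P,Q)\le C\Big(m\Delta^2+\min\{m,g\}\,d_{\rm B}(P,Q)\Big).$$
*If $g\ge p$, the reverse inequality holds with $1/(4p)$ in place of $C$.*

So one of two first layers is always optimal up to a constant: average the pack, or copy as many samples as fit and discard the rest. The average is of no further help once the generator has the right mean.

**Theorem 4.** *There is an integer $L=L(p,\kappa,r)$ with the following property. Let $P,Q$ have $(\kappa,r)$-overlap and equal means, and let $d$ be $d_{\rm TV}$ or $d_{\rm JS}$. Then for all $m,g\ge1$, with $n=\min\{m,\lfloor g/p\rfloor\}$,*
$$d(P^n,Q^n)\le d^{m,g}(P,Q)\le d(P^{Lg},Q^{Lg}).$$
*In particular, if $d_{\rm TV}(P,Q)=\tau$, then $d^{m,g}_{\rm TV}(P,Q)\le1-(1-\tau)^{\min\{m,Lg\}}$.*

**Narrow modes.** When the modes are narrow, one unit can store several mode labels as the digits of a real number. On a grid, nothing does substantially better.

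**Theorem 5.** *Fix integers $p,b\ge1$ and $\kappa>0$. Let $\mu$ be uniform on $\{0,\dots,b\}^p$. Let $\nu$ be any distribution on this grid that gives mass at least $\kappa$ to each of $a,a+\mathbf e_1,\dots,a+\mathbf e_p$, for some $a$. For $0<\sigma\le1/2$, put $P=\mu*N(0,\sigma^2I)$ and $Q=\nu*N(0,\sigma^2I)$. Then for all $m,g\ge1$,*
$$d_{\rm B}^{m,g}(P,Q)\asymp m\Delta^2+\min\{m,\;g\log(1/\sigma)\}\,d_{\rm B}(P,Q).$$
*If $\Delta=0$, then $d^{m,g}(P,Q)\le d(P^N,Q^N)$ for $d\in\{d_{\rm TV},d_{\rm JS}\}$ and $N=\lceil Cg\log(1/\sigma)\rceil$. All constants depend only on $p,b,\kappa$.*

After an affine change of coordinates, the 2D-grid of [17] is the case $p=2$, $b=4$, $\sigma=0.025$. The generator that is uniform on the central nine of its 25 modes satisfies the hypothesis with $\Delta=0$.

**Consequences for mode collapse.** Let $P=U([0,1])$. For $0<\tau\le1/2$, let $Q_\tau$ be uniform on $[0,1]$ with the central interval of length $\tau$ removed. Write $L=L(1,\frac14,\frac14)$.

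**Corollary 6.** *The following hold for the total variation loss.*

*(a) Separation from pooling. At every packing degree, a loss of $1/2$ on $Q_\tau$ requires width $g\ge1/(2L\tau)$. A permutation-invariant discriminator $F(\sum_i\varphi(x_i))$, with $\varphi$ a combination of three ReLUs, attains the ideal loss $1-(1-\tau)^m$.*

*(b) Packing can fail to penalize collapse. Let $Q'_\tau$ have density $1+\tau^{2/3}$ on $[\frac14,\frac34]$ and $1-\tau^{2/3}$ elsewhere. At degree $m=\lceil\tau^{-7/6}\rceil$, the ideal losses of $Q_\tau$ and $Q'_\tau$ tend to $1$ and $0$ respectively as $\tau\to0$. Yet if $g<\tau^{-1/3}/(2L)$, the collapsed generator $Q_\tau$ has the smaller width-$g$ loss at every degree.*

*(c) Packing can reward collapse. Let $Q=U([0.495,0.505])$, and let $Q'$ have density $1+\varepsilon(2x-1)$ with $0<\varepsilon\le1$. The ideal loss favors $Q'$ at every degree. For each fixed $g$, the width-$g$ loss favors $Q'$ at $m=1$ and favors $Q$ for all large $m$.*

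### 3.3 A stationary coupling

The proofs treat a random subset of the pack as noise, and use this noise to hide the differences among the other samples. Each step of the coupling preserves the law of the noise exactly, so the same noise can be used any number of times.

Let $\Gamma$ be $\mathbb R^p$ or $\mathbb Z^p$, let $b\ge1$ be an integer, and set
$$\mathcal X=\Gamma\cap[0,b]^p,\qquad K=\Gamma\cap[-pb,pb]^p,\qquad K_2=\Gamma\cap[-2pb,2pb]^p.$$
Fix $W$. For a positive continuous probability density $\rho$ on $\mathbb R^g$, define
$$\eta_i(z)=1-\min_{u\in K_2}\frac{\rho(z+W_iu)}{\rho(z)}\in[0,1],\qquad \ell_i(\rho)=\int\eta_i^2\,\rho .$$
The number $\ell_i(\rho)$ measures how visible sample $i$ is through noise with law $\rho$.

The equality of means enters only through the next lemma. We use the Steinitz lemma in the form proved in [13]: vectors of norm at most $1$ in a $p$-dimensional normed space that sum to zero can be ordered so that all partial sums have norm at most $p$.

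**Lemma 7.** *If $P',Q'$ on $\mathcal X$ have equal means, there are random variables $X\sim P'$, $Y\sim Q'$ and $U,U'\in K$ such that $U$ and $U'$ have the same law and $U+X=U'+Y$.*

*Proof.* Choose pairs $(x_j,y_j)\in\mathcal X^2$ whose empirical measures converge weakly to $P'\otimes Q'$. Then $\sum_{j\le n}(x_j-y_j)=o(n)$, so appending $o(n)$ pairs from $\mathcal X^2$ to the first $n$ makes the sum zero. By the Steinitz lemma for the supremum norm, we can order the pairs so that all partial sums $s_j$ lie in $K$.

For a uniformly random index $j$, the variables $s_{j-1}$ and $s_j$ have the same law, because the initial and final sums are both zero. Also $s_{j-1}+x_j=s_j+y_j$. Take a subsequential weak limit of the laws of $(x_j,y_j,s_{j-1},s_j)$ on the compact set $\mathcal X^2\times K^2$. ∎

Put $d_\triangle(P,Q)=\int(P-Q)^2/(P+Q)$. Cauchy–Schwarz gives $2d_{\rm TV}^2\le d_\triangle$. Also $d_\triangle\le2\int(\sqrt P-\sqrt Q)^2\le4d_{\rm B}$.

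**Lemma 8.** *Let $P,Q$ on $\mathcal X$ have equal means and $\tau=d_{\rm TV}(P,Q)<1$. For every $\rho$ and $J\subseteq[m]$,*
$$d_{\rm B}(\rho*W_JP,\;\rho*W_JQ)\le\frac{3\,d_\triangle(P,Q)}{2(1-\tau)}\sum_{i\in J}\ell_i(\rho).$$

*Proof.* Assume $\tau>0$ and write
$$P=(1-\tau)R+\tau P',\qquad Q=(1-\tau)R+\tau Q',$$
where $\tau P'=(P-Q)_+$ and $\tau Q'=(Q-P)_+$. Then $P'$ and $Q'$ have equal means. Let $(X,Y,U,U')$ be given by Lemma 7.

*One step.* Fix $i$ and put $f(t)=\min_{u\in K}\rho(t+W_iu)$. Since $K-K\subseteq K_2$,
$$(1-\eta_i(z))\rho(z)\le f(z-W_iu)\le\rho(z)\qquad\text{for all }u\in K.\tag{5}$$
Put $a(z)=\mathbb Ef(z-W_iU)\le\rho(z)$. Define a law $\pi_i$ of quadruples $(z,x,y,z')$ as the sum of two parts.

- The *moving part* is the image of $\tau f(t)\,dt\otimes{\rm Law}(X,Y,U,U')$ under the map to $(t+W_iU,\,X,\,Y,\,t+W_iU')$. Since $U$ and $U'$ have the same law, both $z$ and $z'$ have density $\tau a$ in this part.
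- In the *resting part*, $z=z'$ has density $\rho-\tau a$, and independently $x=y\sim R$.

Thus $\pi_i$ is a probability measure under which
$$z\sim\rho,\qquad z'\sim\rho,\qquad z+W_ix=z'+W_iy.\tag{6}$$

Let $P_{i,z}$ be the conditional law of $x$ given $z$, and let $Q_{i,z'}$ be that of $y$ given $z'$. Set
$$e(z,x)=1-\frac{\mathbb E[f(z-W_iU)\mid X=x]}{\rho(z)},\qquad \bar e(z)=\int e(z,x)\,P'(dx).$$
By (5), both lie in $[0,\eta_i(z)]$. Adding the two parts gives
$$P_{i,z}=P-\tau e(z,\cdot)P'+\tau\bar e(z)R .$$
The square of a difference of nonnegative numbers is at most the sum of their squares, and $P\ge(1-\tau)R$. Hence
$$d_{\rm KL}(P_{i,z}\|P)\le\chi^2(P_{i,z}\|P)\le\eta_i(z)^2\left(\int\frac{(P-Q)_+^2}{P}+\frac{\tau^2}{1-\tau}\right).$$
The same bound holds for $Q_{i,z}$ with $P$ and $Q$ exchanged. Using $\max\{P,Q\}\ge(P+Q)/2$ and $2\tau^2\le d_\triangle$, we obtain
$$\int\big[d_{\rm KL}(P_{i,z}\|P)+d_{\rm KL}(Q_{i,z}\|Q)\big]\rho(z)\,dz\le\frac{3\,d_\triangle(P,Q)}{1-\tau}\,\ell_i(\rho).\tag{7}$$

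*All steps.* Relabel $J$ as $\{1,\dots,n\}$. Draw $Z_0\sim\rho$. Successively draw $(X_i,Y_i,Z_i)$ from $\pi_i$ conditioned on $z=Z_{i-1}$. By (6), every $Z_i$ has law $\rho$, and
$$Z_0+\sum_iW_iX_i=Z_n+\sum_iW_iY_i .$$
Let $M$ be the law of this common value.

The law of $X_i$ given $(Z_0,X_1,\dots,X_{i-1})$ is a conditional average of $P_{i,Z_{i-1}}$. Data processing, the chain rule and convexity therefore give
$$d_{\rm KL}(M\,\|\,\rho*W_JP)\le d_{\rm KL}\big({\rm Law}(Z_0,X_1,\dots,X_n)\,\|\,\rho\otimes P^n\big)\le\sum_i\mathbb E\,d_{\rm KL}(P_{i,Z_{i-1}}\|P).$$
Given $Z_i$, the variable $Y_i$ is independent of $(Y_{i+1},\dots,Y_n,Z_n)$. The same argument in the order $Z_n,Y_n,\dots,Y_1$ thus gives
$$d_{\rm KL}(M\,\|\,\rho*W_JQ)\le\sum_i\mathbb E\,d_{\rm KL}(Q_{i,Z_i}\|Q).$$
Add these two bounds and apply (2) and (7). ∎

For rare missing modes we also need a bound on total variation that is linear in $\tau$. It uses two independent sources of noise.

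**Lemma 9.** *Let $P,Q$ on $\mathcal X$ have equal means and $\tau=d_{\rm TV}(P,Q)$. For all $\rho_1,\rho_2$ and $J$,*
$$d_{\rm TV}(\rho_1*\rho_2*W_JP,\;\rho_1*\rho_2*W_JQ)\le\tau\sum_{i\in J}\big(\ell_i(\rho_1)+\ell_i(\rho_2)\big).$$

*Proof.* Take $(X,Y,U,U')$ as above and put $V=X-U'=Y-U$. Since $\mathbb E[\delta_{U'}-\delta_U]=0$,
$$P-Q=\tau\,\mathbb E[\delta_{U'+V}-\delta_{U+V}]=\tau\,\mathbb E\big[(\delta_{U'}-\delta_U)*(\delta_V-\delta_0)\big].$$
Both $U'-U$ and $V$ lie in $K_2$. For $u\in K_2$ and any $\rho$,
$$\|\rho*\delta_{W_iu}-\rho\|_1=2\int(\rho-\rho*\delta_{W_iu})_+\le2\int\eta_i\rho\le2\sqrt{\ell_i(\rho)} .$$
Apply $W_i$ to the formula for $P-Q$, and convolve its first factor with $\rho_1$ and its second with $\rho_2$. Changing the law of sample $i$ from $P$ to $Q$ then costs at most $2\tau\sqrt{\ell_i(\rho_1)\ell_i(\rho_2)}$ in total variation. Convolution with the other samples cannot increase this cost. Sum over $i\in J$. ∎

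We now extract the noise from the pack. Let $\gamma_\varepsilon=N(0,\varepsilon^2I_g)$. For a distribution $R_0$ on $\mathcal X$ and $A\subseteq[m]$, put $\rho_A=\gamma_\varepsilon*W_AR_0$.

**Definition 10.** The triple $(W,R_0,\varepsilon)$ has *budget* $B$ if $\sum_{i\in A}\ell_i(\rho_{A\setminus\{i\}})\le B$ for every $A\subseteq[m]$.

**Proposition 11.** *Suppose $(W,R_0,\varepsilon)$ has budget $B$. Let $P,Q$ on $\mathcal X$ have equal means and satisfy $P,Q\ge cR_0$, where $0<c\le1/2$. Then*
$$d_{\rm B}(\gamma_\varepsilon*WP^m,\;\gamma_\varepsilon*WQ^m)\le\frac{96B}{c^2}\,d_{\rm B}(P,Q),$$
$$d_{\rm TV}(\gamma_{\sqrt2\varepsilon}*WP^m,\;\gamma_{\sqrt2\varepsilon}*WQ^m)\le\frac{8B}{c}\,d_{\rm TV}(P,Q).$$

*Proof.* Let $A$ contain each index independently with probability $\theta=c/2$. The set $A\setminus\{i\}$ is independent of the event $i\in A$, so
$$\mathbb E\sum_{i\notin A}\ell_i(\rho_A)=\frac{1-\theta}{\theta}\,\mathbb E\sum_{i\in A}\ell_i(\rho_{A\setminus\{i\}})\le\frac B\theta.\tag{8}$$

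Write $P=\theta R_0+(1-\theta)P_1$ and $Q=\theta R_0+(1-\theta)Q_1$. Then $P_1,Q_1$ have equal means, and $1-d_{\rm TV}(P_1,Q_1)\ge\theta$. Since $2\theta R_0\le(P+Q)/2$,
$$d_\triangle(P_1,Q_1)\le\frac{2}{1-\theta}\,d_\triangle(P,Q)\le16\,d_{\rm B}(P,Q).$$
Moreover $\gamma_\varepsilon*WP^m=\mathbb E[\rho_A*W_{A^c}P_1]$, and likewise for $Q$. Joint convexity, Lemma 8 and (8) give the first inequality.

For the second, put each index independently in $A_1$, $A_2$ or $J$, with probabilities $\theta$, $\theta$ and $1-c$. Let $P_2=(P-cR_0)/(1-c)$ and define $Q_2$ similarly. Then
$$\gamma_{\sqrt2\varepsilon}*WP^m=\mathbb E[\rho_{A_1}*\rho_{A_2}*W_JP_2],$$
and likewise for $Q$. Also $d_{\rm TV}(P_2,Q_2)\le2d_{\rm TV}(P,Q)$. Apply Lemma 9, and then (8) to each of $A_1$ and $A_2$. ∎

**Remark 12 (Correcting mass and mean).** Suppose $R_0$ has mean $x_0$ and nonsingular covariance $\Sigma$. Given $s\in\mathbb R$ and $v\in\mathbb R^p$, put
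$$\phi(x)=s+(v-sx_0)^\top\Sigma^{-1}(x-x_0).$$
The signed measure $\phi R_0$ has mass $s$ and first moment $v$. It satisfies $\sup_{\mathcal X}|\phi|\le C(|s|+\|v\|)$, where $C$ depends only on $p$, $b$ and $\Sigma$.

## 4 Proofs of the main results

In each proof, $C$ and $c'$ denote positive constants that depend only on the parameters fixed in the theorem. They may change from line to line.

### 4.1 Proof of Theorem 3

Take $\Gamma=\mathbb R^p$ and $b=1$. Let $a$ be the center of the cube $I$, and let $R_0$ have density $\prod_{k=1}^p\frac2r\cos^2(\pi(x_k-a_k)/r)$ on $I$. Then $P,Q\ge cR_0$ with $c=2^{-p}\kappa$. The law $R_0$ is log-concave, and each of its coordinates has Fisher information $4\pi^2/r^2$.

**The budget is $O(g)$.** Put $G_A=\varepsilon^2I_g+\sum_{j\in A}W_jW_j^\top$. Fix $i\in A$, and write $A'=A\setminus\{i\}$ and $\rho=\rho_{A'}$.

The density $\rho$ is the image of the product density $\Psi=N(0,I_g)\otimes R_0^{A'}$ under the matrix $H=[\varepsilon I_g,(W_j)_{j\in A'}]$, and $HH^\top=G_{A'}$. The function $\sqrt\Psi$ lies in the Sobolev space $H^1$. The Fisher information matrix of $\Psi$ is diagonal, with entries at most $4\pi^2/r^2$. Hence
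$$\|\sqrt{\Psi(\cdot+v)}-\sqrt\Psi\|_2^2\le\|\partial_v\sqrt\Psi\|_2^2\le\pi^2\|v\|^2/r^2 .$$
Given $w\in\mathbb R^g$, take $v=H^\top G_{A'}^{-1}w$, so that $Hv=w$. Data processing gives
$$\|\sqrt{\rho(\cdot+w)}-\sqrt\rho\|_2^2\le\frac{\pi^2}{r^2}\,w^\top G_{A'}^{-1}w.\tag{9}$$

By Prékopa's theorem, $\rho$ is log-concave, so its minimum over a polytope is attained at a vertex. The cube $K_2$ lies in the convex hull of the points $\pm2p^2\mathbf e_k$. Since $(x-y)_+^2/x\le4(\sqrt x-\sqrt y)^2$, it follows that
$$\eta_i(z)^2\rho(z)\le4\sum_{k,\pm}\Big(\sqrt{\rho(z\pm2p^2W_i\mathbf e_k)}-\sqrt{\rho(z)}\Big)^2 .$$
Let $T=W_i^\top G_{A'}^{-1}W_i$. By (9) and the trivial bound $\ell_i\le1$,
$$\ell_i(\rho)\le32\pi^2p^4r^{-2}\min\{1,\operatorname{tr}T\}.$$
The Woodbury identity gives $W_i^\top G_A^{-1}W_i=T(I+T)^{-1}$. The trace of this matrix is at least $\operatorname{tr}T/(1+\operatorname{tr}T)\ge\frac12\min\{1,\operatorname{tr}T\}$. Finally,
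$$\sum_{i\in A}\operatorname{tr}(W_i^\top G_A^{-1}W_i)=\operatorname{tr}(I_g-\varepsilon^2G_A^{-1})\le g .$$
Thus $B=64\pi^2p^4g/r^2$ is a budget for every $W$ and every $\varepsilon>0$.

**Equal means.** Let $\varepsilon\to0$ in Proposition 11. Both $d_{\rm B}$ and $d_{\rm TV}$ are jointly lower semicontinuous under weak convergence. Together with data processing, this shows that any $\tilde P,\tilde Q\ge\frac c2R_0$ on $[0,1]^p$ with equal means satisfy
$$d_{\rm B}^{m,g}(\tilde P,\tilde Q)\le C\min\{m,g\}\,d_{\rm B}(\tilde P,\tilde Q),\qquad d_{\rm TV}^{m,g}(\tilde P,\tilde Q)\le Cg\,d_{\rm TV}(\tilde P,\tilde Q).\tag{10}$$

**Unequal means.** By Remark 12, there is a $\phi$ with $|\phi|\le C\Delta$ such that $Q_*=Q+\phi R_0$ has mass one and the same mean as $P$.

If $\sup|\phi|>c/2$, then $\Delta$ is bounded below by a constant. In that case $d_{\rm B}(P^m,Q^m)\le m\log(1/c)\le Cm\Delta^2$, and we are done.

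Otherwise $Q_*\ge\frac c2R_0$, and both $\chi^2(Q_*\|Q)$ and $\chi^2(Q\|Q_*)$ are at most $C\Delta^2$. The quantity $\log(1+\chi^2)$ is additive on products and satisfies data processing. So (3) gives
$$d_{\rm B}^{m,g}(P,Q)\le2d_{\rm B}^{m,g}(P,Q_*)+Cm\Delta^2,\qquad d_{\rm B}(P,Q_*)\le2d_{\rm B}(P,Q)+C\Delta^2.$$
Applying (10) to $(P,Q_*)$ proves the upper bound.

**Lower bound.** Copying $\min\{m,\lfloor g/p\rfloor\}$ samples gives $d_{\rm B}^{m,g}\ge\min\{m,g\}\,d_{\rm B}(P,Q)/(2p)$ when $g\ge p$.

Next let $u$ be a unit vector with $\langle u,\mathbb E_PX-\mathbb E_QX\rangle=\Delta$, and use the single unit $S=\sum_i\langle u,X_i\rangle$. Suppose $\langle u,X\rangle$ is sub-Gaussian with variance proxy $s^2$ under both laws. By Cauchy–Schwarz, the Bhattacharyya coefficient of the two laws of $S$ is at most
$$\big(\mathbb E_Pe^{-\lambda S}\,\mathbb E_Qe^{\lambda S}\big)^{1/2}\le\exp\big(\tfrac m2(\lambda^2s^2-\lambda\Delta)\big).$$
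Taking $\lambda=\Delta/(2s^2)$ gives
$$d_{\rm B}^{m,1}(P,Q)\ge m\Delta^2/(8s^2).\tag{11}$$
Hoeffding's lemma allows $s^2=p/4$. Averaging the two lower bounds finishes the proof. ∎

### 4.2 Proof of Theorem 4

The lower bound follows by copying $n$ samples. For $d_{\rm JS}$, inequalities (1) and (10) give, whenever $L\ge2C$,
$$1-\frac{d_{\rm JS}^{m,g}(P,Q)}{\log2}\ge{\rm BC}(P,Q)^{2Cg}\ge1-\frac{d_{\rm JS}(P^{Lg},Q^{Lg})}{\log2}.$$

Total variation needs more care, because (1) loses a square root at small distances. Assume $P\ne Q$. Let $M=(P+Q)/2$, and write $P=(1+h)M$ and $Q=(1-h)M$. Define $t_n>0$ as the unique solution of
$$n\,\mathbb E_M\min\{h^2/t^2,\;|h|/t\}=1.\tag{12}$$

**Lemma 13.** *For any distinct $P,Q$ and positive integers $n,j$:*

*(i) $t_n^2\le2n\,d_{\rm B}(P,Q)$ and $t_{jn}\ge\sqrt j\,t_n$;*

*(ii) $d_{\rm TV}(P^n,Q^n)\ge\min\{t_n/5,\;1/10\}$;*

*(iii) $1-d_{\rm TV}(P^n,Q^n)^2\le\exp(-n\,d_{\rm TV}(P,Q)^2/400)$.*

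*Proof.* (i) Equation (12) gives $t_n^2\le n\mathbb E_Mh^2$, and ${\rm BC}=\mathbb E_M\sqrt{1-h^2}\le1-\mathbb E_Mh^2/2$. Multiplying $t$ by $\sqrt j$ divides the expectation in (12) by at most $j$, which gives the second claim.

(ii) Write $t=t_n$. If $t>1/2$, then (i) and (1) give $d_{\rm TV}(P^n,Q^n)\ge1-e^{-1/8}>1/10$.

Suppose $t\le1/2$, and let $f$ be $h/t$ clipped to $[-1,1]$. By (12), $\mathbb E_Mf^2\le1/n$ and $\mathbb E_Mhf=t/n$. Put
$$\alpha=\mathbb E_Me^{{\rm i}f},\qquad\beta=\mathbb E_Mhe^{{\rm i}f}=\mathbb E_Mh(e^{{\rm i}f}-1).$$
Then $1-\frac1{2n}\le|\alpha|\le1$ and $(t/n)\sin1\le\operatorname{Im}\beta\le|\beta|\le t/n$. So $y=n|\beta/\alpha|$ lies in $[t\sin1,\,1]$, and $|\alpha|^n\ge1/2$. Test with the function $\exp({\rm i}\sum_kf(x_k))$ and expand binomially:
$$2d_{\rm TV}(P^n,Q^n)\ge|(\alpha+\beta)^n-(\alpha-\beta)^n|\ge2|\alpha|^n(2y-\sinh y)\ge y/2\ge2t/5 .$$

(iii) Let $\tau=d_{\rm TV}(P,Q)=\mathbb E_M|h|$. Since $\min\{u^2,|u|\}\ge|u|-\frac14$, we have $t_1\ge4\tau/5$. By (i) and (ii), $d_{\rm TV}(P^n,Q^n)\ge\min\{\sqrt n\,\tau,1\}/10$. This proves the claim when $n\tau^2\le4$. When $n\tau^2>4$, (1) gives
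$$1-d_{\rm TV}(P^n,Q^n)^2\le2(1-\tau^2)^{n/2}\le e^{-n\tau^2/4}.\qquad∎$$

Now put $t=t_g$, and let $t_*\le1/2$ be a small constant chosen below.

**Case $t\le t_*$.** We split $P-Q$ into a rare part and a diffuse part. Let $E=\{|h|>t\}$. By (12),
$$\int_E|h|\,dM\le t/g,\qquad\int_{E^c}h^2\,dM\le t^2/g .$$
By Remark 12, choose $\phi$ with $|\phi|\le Ct/g$ so that $\phi R_0$ has the same mass and first moment as $(P-Q)|_E$. Define
$$P_*=P|_{E^c}+Q|_E+\phi R_0 .$$
This measure has mass one and the common mean of $P$ and $Q$. If $t_*$ is small enough, then $P_*\ge\frac c2R_0$.

We have $d_{\rm TV}(P,P_*)\le Ct/g$. Since $Q\ge M/2$ on $E^c$, we also have
$$2d_{\rm B}(P_*,Q)\le\chi^2(P_*\|Q)\le16\int_{E^c}h^2\,dM+\frac2c\sup\phi^2\le\frac{Ct^2}g .$$
Apply the second bound in (10) to $(P,P_*)$ and the first to $(P_*,Q)$. The triangle inequality and $d_{\rm TV}\le\sqrt{2d_{\rm B}}$ give
$$d_{\rm TV}^{m,g}(P,Q)\le C_1t,$$
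where $C_1$ does not depend on $t_*$. Decrease $t_*$ so that $C_1t_*\le1/10$. For $L\ge25C_1^2$, Lemma 13 gives
$$d_{\rm TV}(P^{Lg},Q^{Lg})\ge\min\{\sqrt L\,t/5,\;1/10\}\ge C_1t .$$

**Case $t>t_*$.** Here $x=g\,d_{\rm B}(P,Q)\ge t_*^2/2$ by Lemma 13(i). For $L\ge2C+2(\log2)/t_*^2$, inequalities (1) and (10) give
$$1-d_{\rm TV}^{m,g}(P,Q)\ge\tfrac12e^{-2Cx}\ge e^{-Lx}\ge1-d_{\rm TV}(P^{Lg},Q^{Lg}).$$

Choose $L$ to meet all three requirements. The last claim of the theorem follows from data processing and $d_{\rm TV}(P^n,Q^n)\le1-(1-\tau)^n$. ∎

### 4.3 Proof of Theorem 5

Take $\Gamma=\mathbb Z^p$, and let $R_0$ be uniform on $\{a,a+\mathbf e_1,\dots,a+\mathbf e_p\}$. Its covariance is nonsingular, and $\mu,\nu\ge cR_0$ with $c=\min\{\kappa,(b+1)^{-p}\}$. Write $\tau=d_{\rm TV}(\mu,\nu)$ and $G=g\log(1/\sigma)$. Since $\mu$ is uniform,
$$d_{\rm B}(P,Q)\le d_{\rm B}(\mu,\nu)\le\tfrac12\chi^2(\nu\|\mu)\le C\tau^2.\tag{13}$$

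**Upper bound.** Replacing the rows of $W$ by an orthonormal basis of their span changes no divergence and does not increase $g$. So assume $WW^\top=I_g$. Then $WP^m=\gamma_\sigma*W\mu^m$ and $WQ^m=\gamma_\sigma*W\nu^m$.

We show that $(W,R_0,\sigma)$ has budget $CG$. Fix $A$, and let $S=\sigma Z+\sum_{j\in A}W_j\xi_j$ with independent $Z\sim N(0,I_g)$ and $\xi_j\sim R_0$. The covariance of $R_0$ is at most $I_p$. Independence of the $\xi_j$ and the Gaussian maximum entropy bound give
$$\sum_{i\in A}I(\xi_i;S)\le I(\xi_A;S)\le\frac g2\log(1+\sigma^{-2})\le\frac32G.\tag{14}$$

Fix $i\in A$ and let $\rho=\rho_{A\setminus\{i\}}$. The information $I(\xi_i;S)$ is the average of $d_{\rm KL}(\rho(\cdot-W_ix)\,\|\,\rho_A)$ over the $p+1$ atoms $x$ of $R_0$. The KL divergence between two densities is at least the squared $L^2$ distance between their square roots. The triangle inequality therefore gives
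$$\|\sqrt{\rho(\cdot+W_i\mathbf e_k)}-\sqrt\rho\|_2^2\le2(p+1)\,I(\xi_i;S)\qquad(k=1,\dots,p).$$
The set $K_2$ is finite, and each of its points is a sum of at most $2p^2b$ vectors $\pm\mathbf e_k$. Hence
$$\ell_i(\rho)\le4\sum_{u\in K_2}\|\sqrt{\rho(\cdot+W_iu)}-\sqrt\rho\|_2^2\le C\,I(\xi_i;S).$$
By (14), the budget is at most $CG$.

Proposition 11 and data processing now give
$$d_{\rm B}(\gamma_\sigma*W\mu^m,\;\gamma_\sigma*W\tilde\nu^m)\le C\min\{m,G\}\,d_{\rm B}(\mu,\tilde\nu)$$
for every distribution $\tilde\nu\ge\frac c2R_0$ on the grid with the same mean as $\mu$. The step for unequal means in Section 4.1 uses only such a bound, Remark 12, (3) and data processing. It therefore applies to $\nu_*=\nu+\phi R_0$. With (13), we obtain
$$d_{\rm B}^{m,g}(P,Q)\le C\big(m\Delta^2+\min\{m,G\}\tau^2\big).\tag{15}$$

**Lower bound.** The term $m\Delta^2$ comes from (11), with $s^2=pb^2/4+\sigma^2$. For the other term, list the coordinates of $n$ samples as $x_1,\dots,x_{np}$ and use the unit $\sum_j(b+1)^{j-1}x_j$. Its output is an integer that encodes all $n$ mode labels, plus independent Gaussian noise of standard deviation at most $\sigma(b+1)^{np}$. Let $T_n$ be the total variation distance between its two output laws.

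First suppose that $\sigma$ is below a small constant $\sigma_0(p,b)$. Let
$$n_0=\left\lfloor\frac{\log(1/\sigma)}{2p\log(b+1)}\right\rfloor\ge1 .$$
For $n\le n_0$ the noise has standard deviation at most $\sqrt\sigma$. Rounding recovers the labels except on an event that is independent of them and has probability $\omega\le2e^{-1/(8\sigma)}$. Hence $T_n\ge(1-2\omega)\,d_{\rm TV}(\mu^n,\nu^n)$.

Put $x=n\tau^2/400\le\log(1/\sigma)$. For small $\sigma_0$ we have $8\omega\le\sqrt\sigma\le e^{-x/2}$. Lemma 13(iii) then gives
$$1-T_n^2\le e^{-x}+4\omega(1-e^{-x})\le e^{-x}+8\omega(1-e^{-x/2})\le e^{-x/2}.$$
By (1), this unit has Bhattacharyya distance at least $x/4$. Take $n=\min\{m,n_0\}$, and use $\min\{g,\lfloor m/n\rfloor\}$ such units on disjoint blocks of samples. Their distances add, so
$$d_{\rm B}^{m,g}(P,Q)\ge c'\min\{m,G\}\,\tau^2.\tag{16}$$

Now suppose $\sigma_0\le\sigma\le1/2$, and take $n=1$. Raising the standard deviation of the output noise to $(b+1)^p$ can only decrease $T_1$. At that noise level, the difference of the output laws is a fixed injective linear function of $\mu-\nu$. Equivalence of norms in finite dimension gives $T_1\ge c'\tau$. Using $\min\{m,g\}$ units proves (16) again.

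In both ranges, $d_{\rm TV}(P,Q)\ge T_1\ge c'\tau$. With (1) and (13), this gives $d_{\rm B}(P,Q)\asymp\tau^2\asymp d_{\rm TV}(P,Q)^2$. The first claim follows from (11), (15) and (16).

If $\Delta=0$, the claim for $d_{\rm JS}$ follows from (1) as in Section 4.2. For total variation, (1), (15) and Lemma 13(iii) give, for $N\ge400CG$,
$$1-d_{\rm TV}^{m,g}(P,Q)^2\ge e^{-CG\,d_{\rm TV}(P,Q)^2}\ge1-d_{\rm TV}(P^N,Q^N)^2.\qquad∎$$

### 4.4 Proof of Corollary 6

(a) The pair $(P,Q_\tau)$ has equal means and $(\frac14,\frac14)$-overlap. Theorem 4 gives $d_{\rm TV}^{m,g}(P,Q_\tau)\le Lg\tau$. Let $\varphi$ be a hat function supported on the missing interval. The event $\sum_i\varphi(x_i)>0$ has probability $1-(1-\tau)^m$ under $P^m$ and probability zero under $Q_\tau^m$.

(b) At the stated degree, $m\tau\to\infty$ and $m\chi^2(Q'_\tau\|P)=m\tau^{4/3}\to0$. This gives the two limits. For the stated widths and every degree,
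$$d_{\rm TV}^{m,g}(P,Q_\tau)\le Lg\tau<\tau^{2/3}/2=d_{\rm TV}(P,Q'_\tau)\le d_{\rm TV}^{m,g}(P,Q'_\tau).$$

(c) The ideal loss of $Q$ is $1-0.01^m$, while that of $Q'$ is at most $1-(1-\varepsilon/4)^m$. At $m=1$ the width-$g$ and ideal losses agree. The generator $Q$ has the correct mean and overlaps $P$, so by Theorem 4 its width-$g$ loss stays bounded away from $1$. The mean of $Q'$ is wrong, so by (11) its width-$g$ loss tends to $1$. ∎

## 5 Related work

**Packing and restricted discriminators.** The packed loss, its ideal range and the concatenated architecture are all from [17]. Arora et al. [2] show that a discriminator with few parameters can be fooled by a generator with small support. Bai et al. [3] give discriminator classes that guarantee diversity for particular generator families. These results limit the complexity of the discriminator class. Ours place no limit on it after the first linear map. Sum-pooled architectures are studied in [21], and Lucas et al. [19] use permutation-invariant discriminators in GANs. Corollary 6(a) proves an advantage of the kind suggested in [17]. The advantage is in features and parameters, since the pooled network still evaluates its features on every sample.

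**Linear images of product distributions.** The closest classical result is due to Zamir and Feder [22]. For a rank-$g$ image of i.i.d. scalar variables, they bound the KL divergence from the matching Gaussian by $g$ times that of one variable. Theorem 3 gives a bound of this shape, for the Bhattacharyya distance, in which neither law is Gaussian. Calculation (4) is a routine smoothing argument; see [6] for the role of matched moments under Gaussian smoothing.

Lower bounds for linear sketches usually choose Gaussian or nearly Gaussian hard distributions, as in [1]. Gribelyuk et al. [12] transfer such bounds to integer sketches by using discrete Gaussians. In [11], they show that the dense part of an integer sketch cannot distinguish certain constructed product distributions. In our notation, those distributions match on the order of $g\log m$ moments. Here the pair is given in advance, only its first moments need to match, and the resulting bounds are tight and independent of $m$.

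Cung, Girish and Telatar [8] study when keeping the first coordinates is the best sketch over $\mathbb F_2$ for Bernoulli samples. Pensia, Jog and Loh [20] study testing when each sample is compressed separately.

**Sources of the techniques.**

- Lemma 7 is a distributional vector form of Kwapień's coboundary theorem [16], and we do not claim it as new.
- The moving and resting parts in Lemma 8 follow the Metropolis idea. Liu, Sah and Sawhney [18] use a walk with an exactly stationary law for vector balancing.
- Splitting off a smooth component is standard in total variation limit theorems [4], and Lemma 9 is a Lindeberg replacement.
- Identity (8) is modeled on the leverage score argument of Cohen et al. [7].
- Leverage scores and mutual information are both used in [11] to identify the significant coordinates of a sketch. Controlling translates by entropy increments appears in [5].
- The scale $t_n$ is Klass's $K$-function [14]. Lemma 13(iii) is a form of a known tensorization bound [15].

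For log-concavity and Prékopa's theorem, see [9].

## 6 Discussion

For the concatenated architecture, increasing the packing degree beyond a constant multiple of the width amplifies only the error in the mean. To penalize rarer missing modes, one must widen the first layer or apply a nonlinearity to each sample before pooling.

The constants depend on the dimension and on the overlap, and we have not optimized them. They are too large to say anything about the degrees $m\le4$ used in the experiments of [17]. The results also concern optimal population losses and do not address training dynamics.

Two questions remain open. One is the best dependence of $L$ on the dimension. The other is whether the common cube in Definition 2 can be replaced by an arbitrary common absolutely continuous component, or by a common patch of a curved manifold.
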